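# Sharp Discount Thresholds for Relaxed and Classical Indexability of Partially Observable Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless bandits whose arms are $K$-state Markov chains observed only when played. Liu (2025) proved indexability for discount factors $\beta\le1/2$ and gave a closed-form approximate Whittle index under a condition called relaxed indexability, whose verification was left open. We show that for $K\ge3$ this condition holds for all arms exactly when $\beta\le1/2$. For a uniformly random transition matrix with $K\to\infty$, both relaxed and classical indexability have the sharp threshold $\beta=2-\sqrt2$. On the beliefs that can occur after the first slot, both hold with high probability for every fixed $\beta<1$, and the closed form is asymptotically exact. In contrast, if the matrix is stochastically monotone with minimal polynomial of degree at least four, then for almost every increasing reward vector both properties fail for all $\beta$ near one. The number four is best possible.

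## 1. Introduction

A bandit problem asks how to divide limited effort among projects when working on a project both earns reward and reveals information. If idle projects stay frozen, the index rule of Gittins (1979) is optimal. Communication channels and moving targets keep changing while idle, and for them even the existence of an index needs proof.

### 1.1. Whittle's Index

Whittle (1988) proposed paying an idle arm a subsidy and ranking each state by the subsidy at which resting becomes optimal. This requires *indexability*: raising the subsidy must never turn a passive state into an active one.

### 1.2. Partial Observability and Relaxed Indexability

For a chain that is seen only when played, the state of the arm is a belief. With $K>2$ hidden states, the boundary between active and passive beliefs has no known formula. Liu (2025) replaced it by a hyperplane of constant expected reward. Theorem 3 of that paper gives the resulting index as an explicit ratio, provided that the denominator never vanishes. This proviso is *relaxed indexability*. No violation appeared in the experiments, and a theoretical verification was posed as an open problem.

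### 1.3. Main Results

First, we show that $\beta\le1/2$ is the exact range in which the proviso can be deleted for all arms (Theorem 1).

Second, for all but a vanishing fraction of large transition matrices, we extend both relaxed and classical indexability to $\beta<2-\sqrt2$ and prove this constant sharp. On the beliefs that occur after the first slot, we remove the restriction on $\beta$ and show that Liu's formula is asymptotically exact (Theorem 2).

Third, we show that every stochastically monotone arm satisfying an explicit rank condition loses relaxed indexability as $\beta\to1$ (Theorem 3).

Last, we show that classical indexability also fails for almost every increasing reward vector once a monotone matrix has minimal polynomial of degree at least four (Theorem 4).

### 1.4. Related Work

For $K=2$, Le Ny et al. (2008) and Liu and Zhao (2010) proved indexability for every $\beta$ and computed the index. The closest work after Liu (2025) is Liu and Jia (2026). They replace the hyperplane by a $t$-step lookahead boundary, study convergence to the Whittle index, and give a three-state counterexample to indexability. So individual nonindexable arms are known, and our contribution is to locate the transition for typical arms and to prove generic failure for monotone ones.

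Sufficient conditions for indexability appear in Akbarzadeh and Mahajan (2022) for observed states and in Meshram et al. (2026) for three hidden states. Krishna et al. (2026) give conditions for threshold structure. For fully observed arms, simulations indicate that dense random instances are nearly always indexable (Niño-Mora 2007, Gast et al. 2023). Theorem 2 shows that partial observation changes this.

Several tools are borrowed. Policies are described by waiting times as in Liu and Zhao (2010), Guha et al. (2010) and Liu (2025). The quantity $\Delta$ below is the marginal work of Niño-Mora (2001, 2007). Lemma 1(a) is a form of Liu's derivative formula, and Lemma 1(b) is a performance-difference argument like that of Liu and Jia (2026). Lemma 2 uses the standard leave-one-out method. Similar Gaussian limits occur in approximate message passing (Bayati and Montanari 2011).

## 2. RMAB Formulation and the Two Notions of Indexability

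Both notions concern a single arm. An arm has hidden states $0,\dots,K-1$, a column vector $B$ of rewards, and an irreducible aperiodic transition matrix $P$ with rows $p_i$ and stationary law $\pi$. The discount factor is $\beta\in(0,1)$.

### 2.1. Beliefs and Schedules

A belief is a row vector $\omega$ in the probability simplex $\mathbb X$. Activation reveals the state $i$, pays $B_i$ and leads to the belief $p_i$. Resting pays the subsidy $m$ and leads to $\omega P$. The set
$$\mathcal R=\operatorname{conv}\{p_0,\dots,p_{K-1}\}$$
contains $\pi$ and every belief after the first slot. We subtract $m$ from all payments, so that activation pays $B_i-m$ and resting pays zero.

Put $Q=\beta P$, $Q^\infty=0$ and $\bar{\mathbb N}=\{1,2,\dots,\infty\}$. A *schedule* $\tau\in\bar{\mathbb N}^K$ activates again $\tau_i$ slots after observing $i$. Let $M_\tau$ be the matrix whose $i$th row is that of $Q^{\tau_i}$. The discounted number of activations, starting with an activation, is
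$$n^\tau=(I-M_\tau)^{-1}\mathbf 1,\qquad 1\le n_i^\tau\le(1-\beta)^{-1}.$$
For $L\in\bar{\mathbb N}$ define
$$\Delta(\omega;\tau,L)=\omega(I-Q^L)n^\tau .$$
This is the extra work caused by activating now instead of waiting $L$ slots.

### 2.2. Classical Indexability

Maxima of vectors are taken entrywise. Nothing is learned while resting, so the optimal values starting with an activation are $v_m=\max_\tau(I-M_\tau)^{-1}(B-m\mathbf 1)$. They solve
$$v_m=B-m\mathbf 1+\max_{k\in\bar{\mathbb N}}Q^kv_m. \tag{1}$$
A schedule is *optimal* if each $\tau_i$ attains the maximum in (1). The advantage of activating at $\omega$ is
$$A_m(\omega)=\omega v_m-\max_{k\in\bar{\mathbb N}}\omega Q^kv_m. \tag{2}$$
Let $T_m(\omega)$ be the set of maximizers in (2). The arm is *indexable* if $\{\omega\in\mathbb X:A_m(\omega)\le0\}$ increases with $m$. The Whittle index is $W(\omega)=\inf\{m:A_m(\omega)\le0\}$.

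### 2.3. Relaxed Indexability and the Approximate Index

The linearized threshold policy through $\omega$ activates at a belief $x$ if and only if $xB>\omega B$. Its waiting times are
$$\hat\tau_i=\min\{k\ge1:(P^kB)_i>\omega B\},\qquad \hat L=\min\{k\ge1:\omega P^kB>\omega B\},$$
with $\min\emptyset=\infty$. When this policy is followed afterwards, the advantage of activating at $\omega$ is
$$\hat A_m(\omega)=\omega(I-Q^{\hat L})(I-M_{\hat\tau})^{-1}(B-m\mathbf 1).$$
The arm is *relaxed indexable* if this has a unique zero in $m$ for every $\omega\in\mathbb X$.

Write $\hat\Delta(\omega)=\Delta(\omega;\hat\tau,\hat L)$. In this notation, Theorem 3 of Liu (2025) says that relaxed indexability is equivalent to $\hat\Delta\ne0$ on $\mathbb X$, and that the approximate index is then
$$\hat W(\omega)=\frac{\omega(I-Q^{\hat L})(I-M_{\hat\tau})^{-1}B}{\hat\Delta(\omega)}. \tag{3}$$

Finally, let $J_m(x)=A_m(x)-xB+m$, and let $\operatorname{osc}J_m$ be its maximum minus its minimum over $\mathcal R$.

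**Lemma 1.**

(a) *For each $m$ there is an optimal schedule $\tau(m)$ such that, for every $\omega$, the right derivative of $A_m(\omega)$ in $m$ is*
$$-\max_{L\in T_m(\omega)}\Delta(\omega;\tau(m),L).$$
*In particular, if the arm is indexable and $A_m(\omega)=0$, then $\Delta(\omega;\tau(m),L)\ge0$ for some $L\in T_m(\omega)$.*

(b) *If $\omega\in\mathcal R$, $A_m(\omega)=0$ and $\hat\Delta(\omega)\ne0$, then*
$$|\hat W(\omega)-m|\le\frac{\beta\operatorname{osc}J_m}{(1-\beta)|\hat\Delta(\omega)|}.$$

(c) *If $\omega B=\pi B$ and $\hat\Delta(\omega)<0$, then $\hat\Delta$ vanishes somewhere on the segment from $\pi$ to $\omega$.*

All proofs are in the e-companion following the references.

## 3. The Range of Relaxed and Classical Indexability

### 3.1. Arbitrary Arms

**Theorem 1.** *Let $K\ge3$. Every $K$-state arm is relaxed indexable if and only if $\beta\le1/2$.*

### 3.2. Typical Arms

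Now let the rows of $P$ be independent and uniform on $\mathbb X$. This is normalized Lebesgue measure on stochastic matrices. For each $K$, let $B\in[0,1]^K$ be deterministic, and suppose that its entries have standard deviation $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$. Let $\Gamma_1,\Gamma_2,\dots$ be independent standard normal variables.

**Theorem 2.** *Fix $\beta\in(0,1)$ and let $K\to\infty$.*

(a) *If $\beta<2-\sqrt2$, then with probability tending to one the arm is both indexable and relaxed indexable.*

(b) *If $\beta>2-\sqrt2$, then with probability tending to one it is neither.*

(c) *For every $\beta$, with probability tending to one, all $\omega\in\mathcal R$ satisfy $\hat\Delta(\omega)\ge(1-\beta)/2$ and have $A_m(\omega)$ strictly decreasing in $m$. Moreover,*
$$\sup_{\omega\in\mathcal R}|\hat W(\omega)-W(\omega)|=o_P(K^{-1/2}),\qquad W(\pi)-\pi B=\frac{\beta\sigma\,\mathbb E\Gamma_1^++o_P(1)}{\sqrt K}.$$

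**Remark**

- By (c), the error of (3) is negligible compared with the largest error of the myopic index $\omega B$ on $\mathcal R$.
- The constant comes from the threshold level $\pi B$. There the waiting times are asymptotically geometric with parameter $1/2$, so $\beta^{\tau_j}$ has mean $\beta/(2-\beta)$. The smallest marginal work then has the sign of $1-\beta-\beta/(2-\beta)$, which vanishes at $2-\sqrt2$.

### 3.3. Monotone Arms

Call $P$ *monotone* if it maps nondecreasing vectors to nondecreasing vectors. Equivalently, its rows increase in stochastic order.

**Theorem 3.** *Let $P$ be monotone and $B$ nondecreasing, with $\mathbf 1,B,PB,P^2B$ linearly independent. Then for all $\beta$ sufficiently close to one, the arm is not relaxed indexable. The denominator of (3) vanishes at a belief within $O(1-\beta)$ of $\pi$.*

The next theorem shows that linearization is not the cause of the failure.

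**Theorem 4.** *Let $P$ be monotone with minimal polynomial of degree at least four. For Lebesgue-almost every nondecreasing $B$, there is $\beta_0<1$ such that the arm is neither indexable nor relaxed indexable for any $\beta\in(\beta_0,1)$.*

*The number four is best possible. There are monotone matrices with minimal polynomial of degree three for which both properties hold for every strictly increasing $B$ and every $\beta$.*

**Remark**

- Irreducible birth–death matrices have distinct eigenvalues. Theorem 4 therefore covers every monotone birth–death channel with at least four states.
- The denominator $\hat\Delta$ depends on $B$ only through the threshold. Thus Theorem 3 also rules out any other linear threshold function $\omega c$ whose vector $c$ satisfies its hypotheses.
- The negative results use the whole simplex, as Liu's definitions do. We do not claim that the offending beliefs have the form $p_iP^k$.

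## 4. Numerical Analysis

Failure already occurs in the experiments of Liu (2025). Arm 1 of machine 2 in Table 1 of that paper has $\beta=0.9999$, $B=(0,2,3)^\top$ and
$$P=\begin{pmatrix}0.519&0.445&0.036\\0.188&0.292&0.520\\0.043&0.292&0.665\end{pmatrix}.$$
Here $\pi\approx(0.1701,0.3180,0.5119)$, $\pi B\approx2.1718$ and $PB=(0.998,2.144,2.579)^\top$.

The vector $b=B-(\pi B)\mathbf 1$ satisfies $P^2b=0.476Pb+0.022185b$. Hence entries $0$ and $1$ of $P^kb$ are negative for all $k$. At level $\pi B$ we get $\hat\tau=(\infty,\infty,1)$ and $n^{\hat\tau}=(1,1,1+c)^\top$, where $c=\beta/(1-0.665\beta)$.

The direction $\xi=(-1,3,-2)$ has $\xi B=0$ and $\xi PB=0.276$. So for $0<t\le\pi_0$ we have $\hat L=1$ and
$$\hat\Delta(\pi+t\xi)=(1-\beta)(1+c\pi_2)-c(2+0.194\beta)t\approx0.000253-6.55\,t .$$
This vanishes at $t\approx3.9\times10^{-5}$, so the arm is not relaxed indexable. Testing for an exact zero only at visited beliefs would not be expected to detect this.

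## 5. Conclusion and Future Work

The hypothesis behind formula (3) holds for all arms up to $\beta=1/2$ and for typical large arms below $2-\sqrt2$. For those typical arms the formula is asymptotically exact on $\mathcal R$ at every fixed discount factor. For monotone matrices with minimal polynomial of degree at least four, both kinds of indexability generically fail near $\beta=1$.

We have not decided the critical case $\beta=2-\sqrt2$ or classified monotone three-state arms. Our results concern single arms, and the effect of these failures on the reward of a many-armed index policy remains to be studied.

---

# E-Companion: Proofs of Lemmas and Theorems

Throughout, $e_i$ is the $i$th unit column vector.

## EC.1. Proof of Lemma 1

(a) Each entry of $v_m$ is convex in $m$, and $-n^\tau$ is a subgradient whenever $\tau$ is optimal. The map $\tau\mapsto M_\tau$ is continuous on the compact space $\bar{\mathbb N}^K$. Take subsidies strictly decreasing to $m$ whose optimal schedules converge, and call the limit $\tau(m)$. It is optimal at $m$, and $-n^{\tau(m)}$ is the right derivative of $v_m$.

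The map $v\mapsto\max_k\omega Q^kv$ is the support function of a compact set. It is Lipschitz, and its derivative at $v_m$ in a direction $w$ is $\max_{L\in T_m(\omega)}\omega Q^Lw$. This gives the formula. If $A_m(\omega)=0$, indexability forces the right derivative to be nonpositive.

(b) Since $A_m(\omega)=0$,
$$A_m(x)=xB-\omega B+J_m(x)-J_m(\omega).$$
So whenever the threshold policy takes a suboptimal action at $x\in\mathcal R$, it loses $|A_m(x)|\le\operatorname{osc}J_m$. The set $\mathcal R$ is invariant under both actions. Hence on $\mathcal R$ the optimal value exceeds the value of this policy by an amount in $[0,\operatorname{osc}J_m/(1-\beta)]$. It follows that
$$|\hat A_m(\omega)-A_m(\omega)|\le\beta\operatorname{osc}J_m/(1-\beta).$$
Now use $\hat A_m(\omega)=\hat\Delta(\omega)(\hat W(\omega)-m)$.

(c) Both $\hat\tau$ and $\hat L$ are constant on the half-open segment $(\pi,\omega]$. There $\hat\Delta$ is affine, and its limit at $\pi$ is $(1-\beta^{\hat L})\pi n^{\hat\tau}>0$. ∎

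## EC.2. Proof of Theorem 1

Let $\beta\le1/2$ and $n=n^{\hat\tau}$. A state with $n_i=1/(1-\beta)$ has $\hat\tau_i=1$, and the set of such states is closed under $P$. If it contains all states, then $\hat\Delta\ge1$. Otherwise it is empty, and $\hat\Delta>1-\beta/(1-\beta)\ge0$.

Let $\beta>1/2$ and $K=3$. For small $\delta>0$ put $\pi=(\delta,\delta,1-2\delta)$ and
$$p_0=\pi+\tfrac12(1,0,-1),\qquad p_1=\pi,\qquad p_2=\pi-\tfrac{\delta}{2(1-2\delta)}(1,0,-1).$$
This matrix is positive and has stationary law $\pi$. Take $B_1=-\delta$ and $B_2=1-\delta$, and choose $B_0$ so that $\pi B=0$. Then $B$ is increasing, and adding a constant to it would change nothing below.

The belief $\omega=(0,1-\delta,\delta)$ has $\omega B=0$. Since $(P^kB)_1=0$ for all $k\ge1$ and $p_2B>0$, we get $\hat\tau_1=\infty$, $\hat\tau_2=1$ and $\hat L=1$. Thus $n_1=1$ and $n_2\ge1/(1-\beta p_{22})$.

As $\delta\to0$, we have $\omega\to e_1^\top$, $\omega P\to e_2^\top$ and $p_{22}\to1$. Hence $\hat\Delta(\omega)\to1-\beta/(1-\beta)<0$, and Lemma 1(c) applies. For $K>3$, split a state into identical copies. ∎

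## EC.3. A Gaussian Limit

Write $\langle y\rangle=K^{-1}\sum_jy_j$, $\|y\|=\langle y^2\rangle^{1/2}$ and $\varepsilon=K^{-1/2}$. Matrix norms are operator norms. With $U=K^{-1}\mathbf 1\mathbf 1^\top$, define
$$P=U+\varepsilon G,\qquad z_0=(B-\langle B\rangle\mathbf 1)/\sigma,\qquad z_k=G^kz_0 .$$
Note that $G\mathbf 1=0$. If $\|G\|\le3$, then $\sum_jp_{ij}^2\le10/K$, and so
$$|xy|\le4\|y\|\qquad(x\in\mathcal R,\ y\in\mathbb R^K). \tag{4}$$

**Lemma 2.** *We have $\Pr(\|G\|\le3)\to1$. Fix $r$, draw $j$ from a belief $x$, and let $Z(j)=(z_1(j),\dots,z_r(j))$. The Wasserstein-1 distance between the law of $Z(j)$ given $P$ and that of $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ tends to zero in probability, uniformly over $x\in\mathcal R$. The same holds when $x$ is uniform on a deterministic set whose density is bounded away from zero.*

*Proof. Step 1: the norm and a single row.* Write $p_{ij}=E_{ij}/\Sigma_i$, where the $E_{ij}$ are independent unit exponentials with row sums $\Sigma_i$. Then
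$$P-U=\operatorname{diag}(\Sigma_i^{-1})(E-\mathbf 1\mathbf 1^\top)(I-U).$$
A $K\times K$ matrix with i.i.d. entries from a fixed law of mean zero, variance one and finite fourth moment has norm $(2+o_P(1))\sqrt K$ (Yin et al. 1988). Since $\min_i\Sigma_i/K\to1$ in probability, the first claim follows.

For deterministic $w$, row $i$ of $G$ satisfies
$$(\Sigma_i/K)\,G_iw=\varepsilon\sum_j(E_{ij}-1)(w_j-\langle w\rangle). \tag{5}$$
Now $\Sigma_i$ is independent of $p_i$, and $\mathbb E(\Sigma_i/K)^p\ge1$. Rosenthal's inequality therefore gives
$$\mathbb E|G_iw|^p\le C_p\|w\|^p\qquad(p\ge2). \tag{6}$$

*Step 2: removing rows.* For a set $Y$ of one or two indices, let $G^Y$ be $G$ with those rows set to zero, and let $z_k^Y=(G^Y)^kz_0$. Induction gives
$$z_k=z_k^Y+\sum_{l=1}^k\sum_{j\in Y}z_l(j)(G^Y)^{k-l}e_j. \tag{7}$$
The event $\|G^Y\|\le3$ contains the event $\|G\|\le3$ and is independent of the rows in $Y$.

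For $i\in Y$, multiply (7) by $G_i$ and apply (6) conditionally, noting that $\|e_j\|=\varepsilon$. By Hölder's inequality and induction on $k$, every moment of $z_k(i)1\{\|G^Y\|\le3\}$ is bounded uniformly in $K$ and $Y$. Also
$$z_{k+1}(i)=G_iz_k^Y+O_P(\varepsilon). \tag{8}$$
The moment bounds and (7) yield
$$\langle z_k^4\rangle=O_P(1),\quad \max_j|z_k(j)|=O_P(K^{1/4}),\quad \max_Y\|z_k-z_k^Y\|=O_P(K^{-1/4}). \tag{9}$$

*Step 3: averages over states.* Suppose that the Gram matrix of $\mathbf 1,z_0,\dots,z_{r-1}$, for the inner product of $\|\cdot\|$, tends to the identity in probability. This is true for $r=1$.

By (9), the same holds with $z_k^Y$ in place of $z_k$, and these vectors have largest entry $o_P(\sqrt K)$. Condition on the rows outside $Y=\{i,j\}$. By (5), (8) and Lindeberg's theorem, $(Z(i),Z(j))$ converges in law to two independent copies of $\Gamma$ along any sequence of pairs $i\ne j$.

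A second-moment calculation now gives
$$K^{-1}\sum_jw_j\big(f(Z(j))-\mathbb Ef(\Gamma)\big)\to0\quad\text{in probability} \tag{10}$$
for bounded continuous $f$ and uniformly bounded deterministic weights $w_j$. By (9) and truncation, (10) extends to continuous $f$ of at most quadratic growth. The weights $1$ and $z_0(j)$ then give the Gram hypothesis for $r+1$. So (10) holds for all $r$.

*Step 4: all rows at once.* Let $f$ be Lipschitz and $F_j=f(Z(j))$. Define $F^i$ in the same way from the vectors $z_k^{\{i\}}$. By (4) and (9),
$$p_iF-\langle F\rangle=\varepsilon G_iF^i+o_P(1)$$
uniformly in $i$. On the event $\|G^{\{i\}}\|\le3$ the norm of $F^i$ is bounded, so by (6) the fourth moment of $\varepsilon G_iF^i$ on that event is $O(K^{-2})$. A union bound and (10) give $\max_i|p_iF-\mathbb Ef(\Gamma)|\to0$ in probability.

This passes to $\mathcal R$ by linearity, and indicator weights in (10) handle deterministic sets. A countable family of Lipschitz functions determines Wasserstein-1 convergence, which completes the proof. ∎

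## EC.4. Proof of Theorem 2

Let $I_\pm=\{j:\pm z_0(j)>\sigma_0/4\}$. The vector $z_0$ has mean zero, norm one and entries bounded by $1/\sigma_0$. Hence $\langle z_0^\pm\rangle\ge\sigma_0/2$, and both sets have density at least $\sigma_0^2/4$.

Every subsequence of $K$ has a further subsequence along which $\sigma$ converges and the conclusions of Lemma 2 hold almost surely, for all $r$ and for $I_\pm$. It suffices to prove the assertions along one such realization, which we now fix. Uniform statements will be proved by considering arbitrary sequences of subsidies and beliefs and passing to subsequences.

*Step 1: forecasts.* We treat two cases together:

- $\tau$ is the threshold schedule at a level $\theta$, and $y=B-\theta\mathbf 1$. Then $\tau_j$ is the first $k$ with $(P^ky)_j>0$.
- $\tau$ is optimal at $m$, and $y=v_m$. Then $\tau_j$ maximizes $(Q^ky)_j$.

In both cases $\max y-\min y\le1/(1-\beta)$, using (1) in the second. Put $a=\pi y$. Since $P^ky-\varepsilon^kG^ky$ is a constant vector, (4) gives
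$$P^ky=a\mathbf 1+\varepsilon^kg_k,\qquad g_k=G^ky-(\pi G^ky)\mathbf 1,\qquad\|g_k\|\le C3^k. \tag{11}$$

In the optimal case, $u=\max_kQ^ky$ satisfies $|u_j-\beta a^+|\le\sum_{k\ge1}\varepsilon^k|g_k(j)|$. So in both cases $y$ is within $O(\varepsilon)$ in norm of $\sigma z_0$ plus a constant vector. Also $\pi z_k\to0$ for $k\ge1$ by Lemma 2, and $\pi z_0=\varepsilon\pi z_1$. Therefore
$$\|g_k-\sigma z_k\|\to0\qquad(k\ge0).$$
By (4), the Gaussian limits of Lemma 2 hold for $(g_1,\dots,g_r)/\sigma$ as well.

*Step 2: waiting times.* Let $s$ be the least $k\ge1$ with $|a|>\varepsilon^{k+1/2}$, and let $s=\infty$ if $a=0$. Pass to a subsequence on which the case and the sign of $a$ are fixed, and $s$ is either a finite constant or tends to infinity.

If $s$ is constant, put $t=-a\varepsilon^{-s}$, except that $t=-(1-\beta)a\varepsilon^{-s}$ for an optimal schedule with $a>0$. We may assume that $t$ converges in $[-\infty,\infty]$.

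Draw $j$ from any sequence of beliefs $x\in\mathcal R$. Probabilities in this step refer to $j$. Write $F_k=(P^ky)_j$. By (4) and (11), $\sum_k4^{-k}|g_k(j)|$ has bounded mean, so
$$\sup_{l>k}|F_l-a|=O_P(\varepsilon^{k+1}).$$
For fixed $k<s$ we thus have $F_k=\varepsilon^k(g_k(j)+o(1))$ and $\sup_{l>k}|F_l|=o_P(\varepsilon^k)$. Outside an event of vanishing probability, in both cases,
$$\tau_j=k\iff g_1(j),\dots,g_{k-1}(j)<0<g_k(j).$$
This event has limiting probability $2^{-k}$.

Suppose that $s$ is constant and $g_1(j),\dots,g_{s-1}(j)<0$. Uniformly in $l>s$ we have $F_l=a(1+o_P(1))$. Also
$$F_s-\beta F_{s+1}=(1-\beta)a+\varepsilon^s(g_s(j)+o_P(1)).$$
So, outside an event of vanishing probability, $\tau_j=s$ if $g_s(j)>t$. Otherwise $\tau_j=s+1$ when $a>0$, and $\tau_j=\infty$ when $a<0$.

The limiting law of $\tau_j$ does not depend on the sequence $x$. With $\beta^\tau=(\beta^{\tau_j})_j$, it follows that $x\beta^\tau\to q$ uniformly over $\mathcal R$, for some $q\le\beta$. Put $q_*=\sum_{k\ge1}(\beta/2)^k=\beta/(2-\beta)$. There are three possibilities:

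1. If $s\to\infty$, then $q=q_*$.
2. If $s$ is constant and $a<0$, then $t>0$, so $q\le q_*$.
3. If $s$ is constant and $a>0$, then $q\le q_*+(\beta/2)^s$.

In the third case we also have $\tau_j\le s+2$ for *every* $j$ once $K$ is large. Indeed, (11) gives $|(P^ky)_j-a|\le C3^k\varepsilon^{k-1}=o(a)$ uniformly in $j$ and $k\ge s+2$.

*Step 3: marginal work.* Let $n=n^\tau$, and let $\mu_-$ and $\mu_+$ be the smallest and largest entries of $Pn$. All entries of $P^kn$, $k\ge1$, lie between them. Hence
$$1+\beta^{\tau_j}\mu_-\le n_j\le1+\beta^{\tau_j}\mu_+ .$$
Averaging against the rows of $P$ gives $\mu_-\ge1+(q-o(1))\mu_-$ and $\mu_+\le1+(q+o(1))\mu_+$. So $\mu_\pm\to1/(1-q)$. Uniformly in $\omega\in\mathbb X$ and $L\in\bar{\mathbb N}$, we obtain
$$(1-q)\Delta(\omega;\tau,L)=1-q+\omega\beta^\tau-\beta^L+o(1). \tag{12}$$

*Step 4: part (a).* The number
$$\kappa=1-q_*-\beta=\frac{\beta^2-4\beta+2}{2-\beta}$$
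is positive for $\beta<2-\sqrt2$ and negative for $2-\sqrt2<\beta<1$. Let $\beta<2-\sqrt2$. We bound the main term of (12) from below.

If $\beta<1/2$, it is at least $1-2\beta$. Let $\beta\ge1/2$. In cases 1 and 2 it is at least $\kappa$. In case 3 with $s\ge2$ it is again at least $\kappa$, because $\omega\beta^\tau\ge\beta^{s+2}\ge(\beta/2)^s$. In case 3 with $s=1$ it is at least
$$1-2\beta+\beta^3=(1-\beta)(1-\beta-\beta^2)>0 .$$

Thus for large $K$ we have $\Delta>0$ for all $\omega$, all $L$ and all threshold or optimal schedules. This gives relaxed indexability. By Lemma 1(a), each $A_m(\omega)$ is strictly decreasing, which gives indexability.

*Step 5: part (b).* Choose $\theta=\pi B$, or choose $m$ with $\pi v_m=0$. Such an $m$ exists because $\pi v_m$ is continuous with slope at most $-1$. Then $a=0$ and $q=q_*$.

Fix a small $\eta>0$ and a large $r$. Let $\nu_\pm$ be uniform on
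$$\{j\in I_\pm:\ -\eta<g_1(j)<0,\ \ g_2(j),\dots,g_r(j)<0\},$$
and let $\nu_0$ be uniform on $\{j\in I_+:g_1(j)>1\}$. These sets have densities bounded away from zero, so the three beliefs satisfy (4) with another constant. For $\lambda\in[0,1]$ put
$$\omega_\lambda=(1-2\eta)\big(\lambda\nu_++(1-\lambda)\nu_-\big)+2\eta\nu_0 .$$
Then $\omega_\lambda g_1\ge\eta$, and (11) gives
$$\eta\varepsilon\le\omega_\lambda Py=O(\varepsilon),\qquad\sup_{k\ge2}|\omega_\lambda P^ky|=O(\varepsilon^2).$$

For small $\eta$, the number $\omega_\lambda y=\sigma\omega_\lambda z_0+o(1)$ is negative at $\lambda=0$ and positive at $\lambda=1$, and bounded away from zero at both ends. In the threshold case choose $\lambda$ with $\omega_\lambda y=0$. Then $\omega_\lambda B=\pi B$ and $\hat L=1$. In the optimal case choose $\lambda$ with $\omega_\lambda y=\beta\omega_\lambda Py$. Then $A_m(\omega_\lambda)=0$ and $T_m(\omega_\lambda)=\{1\}$.

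In both cases $\tau_j>r$ on the supports of $\nu_\pm$. By (12),
$$(1-q_*)\Delta(\omega_\lambda;\tau,1)\le\kappa+\beta^r+2\eta+o(1).$$
Since $\kappa<0$, this is negative for suitable $r$ and $\eta$. Parts (c) and (a) of Lemma 1 give the two failures.

*Step 6: part (c).* For $\omega\in\mathcal R$, the right side of (12) is at least $1-\beta-o(1)$. This proves the bound on $\hat\Delta$ and, by Lemma 1(a), the strict decrease of $A_m(\omega)$.

For the error estimate take $y=v_m$. By (1) and (2), $J_m(x)=xu-\max_kxQ^ky$. By (11),
$$\big\|u-\beta a^+\mathbf 1-\varepsilon f(g_1)\big\|=O(\varepsilon^2),\qquad f(g)=\frac{\max\{\beta(a+\varepsilon g),\beta^2a^+\}-\beta a^+}{\varepsilon}.$$
The function $f$ is 1-Lipschitz, and Wasserstein convergence is uniform over such functions. Also $xg_1\to0$ for $x\in\mathcal R$, so $\max_kxQ^ky=\beta a^++o(\varepsilon)$. Hence
$$J_m(x)=\varepsilon\,\mathbb Ef(\sigma\Gamma_1)+o(\varepsilon)$$
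uniformly in $m$ and $x\in\mathcal R$. The main term does not depend on $x$, so $\sup_m\operatorname{osc}J_m=o(\varepsilon)$. Lemma 1(b) gives the first estimate.

Finally, $A_m(\pi)=a-\beta a^+$ vanishes exactly when $a=0$. Then $f(g)=\beta g^+$ and $W(\pi)-\pi B=J_m(\pi)$, which gives the second estimate. ∎

## EC.5. Proof of Theorem 3

For monotone $P$ and nondecreasing $y$,
$$(P^ky)_0\le\pi y\qquad(k\ge0). \tag{13}$$

**Lemma 3.** *If $P$ is monotone, then $n^\tau$ is bounded uniformly over $\beta<1$ and over all schedules with $\tau_0=\infty$.*

*Proof.* For $j,k\ge1$, the chain moves from $j$ to a smaller state in exactly $k$ steps with positive probability. Otherwise monotonicity would make $\{j,\dots,K-1\}$ closed for the irreducible matrix $P^k$. These probabilities have positive limits as $k\to\infty$, so they are all at least some $c>0$.

From any observed state, the process therefore stops within $K$ activations with probability at least $c^{K-1}$. The expected number of activations is at most $Kc^{1-K}$. ∎

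Let $b=B-(\pi B)\mathbf 1$, and let $\tau$ be the threshold schedule at level $\pi B$. It does not depend on $\beta$, and $\tau_0=\infty$ by (13). By Lemma 3, $n^\tau$ increases to a finite vector $n\ge\mathbf 1$ as $\beta\uparrow1$, and $n_0=1$.

Consider row vectors $\xi$ with $\xi\mathbf 1=\xi b=0$. Call $\xi$ of *type 1* if $\xi Pb>0$, and of *type 2* if $\xi Pb<0<\xi P^2b$. We claim that $\xi(I-P^L)n<0$ for some $\xi$ of some type $L$.

Suppose not. Type 1 and Farkas' lemma give
$$(I-P)n=\alpha_0\mathbf 1+\alpha b+\gamma Pb,\qquad\gamma\ge0 .$$
Applying $\pi$ shows that $\alpha_0=0$. For type 2 we then have
$$0\le\xi(I-P^2)n=(\alpha+\gamma)\,\xi Pb+\gamma\,\xi P^2b .$$
By linear independence we may take $\xi Pb=-1$ and let $\xi P^2b\downarrow0$. Thus $\gamma'=-(\alpha+\gamma)\ge0$. Solving $(I-P)n=-\gamma(I-P)b-\gamma'b$ gives
$$n=(\pi n)\mathbf 1-\gamma b-\gamma'\sum_{k\ge0}P^kb .$$
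By (13), $1=n_0\ge\pi n$, so $n=\mathbf 1$. Then every $\tau_i$ is infinite, so $Pb\le0$. Since $\pi Pb=0$, we get $Pb=0$, contradicting linear independence. This proves the claim.

For the $\xi$ and $L$ of the claim and small $t>0$, the belief $\pi+t\xi$ has $\hat\tau=\tau$ and $\hat L=L$. Hence
$$\hat\Delta(\pi+t\xi)=(1-\beta^L)\pi n^\tau+t\,\xi(I-Q^L)n^\tau .$$
The first term is positive and $O(1-\beta)$, and the coefficient of $t$ has a negative limit. So for $\beta$ near one there is a zero at a positive $t=O(1-\beta)$. ∎

## EC.6. Proof of Theorem 4

*Step 1: the exceptional rewards.* Let $H=\{v:\pi v=0\}$, and let $H_0$ consist of those $v\in H$ for which $v,Pv,P^2v$ are linearly dependent. The restriction of $P$ to $H$ has minimal polynomial of degree at least three. So $H_0$ is a proper algebraic subset of $H$ and is null in $H$.

The map
$$\Phi(m,v)=m\mathbf 1+v-\sup_{k\ge1}P^kv$$
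is Lipschitz from the $K$-dimensional space $\mathbb R\times H$ to $\mathbb R^K$. Hence $\Phi(\mathbb R\times H_0)$ is null.

Take a strictly increasing $B$ outside this set and outside the null set $\mathbb R\mathbf 1+H_0$. Theorem 3 settles relaxed indexability. Suppose, for a contradiction, that the arm is indexable along a sequence $\beta\uparrow1$.

*Step 2: the undiscounted limit.* Choose $m_\beta$ so that $v_\beta:=v_{m_\beta}$ has $\pi v_\beta=-(1-\beta)$. Let $\tau=\tau(m_\beta)$ be as in Lemma 1(a). Iterating (1) shows that $v_\beta$ is nondecreasing, so (13) forces $\tau_0=\infty$.

By Lemma 3, $n^\tau$ is bounded. Since $v_\beta=(I-M_\tau)^{-1}B-m_\beta n^\tau$ and $\pi n^\tau\ge1$, both $m_\beta$ and $v_\beta$ are bounded too.

A finite $\tau_i$ requires $(P^{\tau_i}v_\beta)_i\ge0$. Geometric convergence of $P^k$ then gives $\tau_i=O(\log\frac1{1-\beta})$, and so $\beta^{\tau_i}\to1$. Along a subsequence, $(m_\beta,v_\beta,n^\tau,M_\tau)$ converges to some $(m,v,n,M)$ with $v\in H$ and $M\mathbf 1\in\{0,1\}^K$. Also $Q^kv_\beta\to P^kv$ uniformly in $k$. Thus
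$$n=\mathbf 1+Mn,\qquad v=B-m\mathbf 1+Mv,\qquad Mv=\sup_{k\ge1}P^kv .$$
In particular $B=\Phi(m,v)$, so $v\notin H_0$.

We claim that
$$n\notin\operatorname{span}\{\mathbf 1,v\}. \tag{14}$$
If $n=\alpha\mathbf 1+cv$, then $\mathbf 1=\alpha(\mathbf 1-M\mathbf 1)+c(B-m\mathbf 1)$. Since $B$ takes more than two values, $c=0$, and then $M=0$. This gives $Pv\le0$, hence $Pv=0$, contradicting $v\notin H_0$.

*Step 3: what indexability implies.* To a row vector $\xi$ with $\xi\mathbf 1=0$ associate the sequence $x(\xi)=(\xi P^kv)_{k\ge0}$. These sequences decay geometrically and form a space $\mathcal S$ of finite dimension $d\ge3$. It is invariant under the shift $(Sx)_k=x_{k+1}$. On $\mathcal S$ define the continuous, superadditive, positively homogeneous function
$$h(x)=x_0-\sup_{k\ge1}x_k .$$

Let $\zeta$ be the uniform law on the maximizers of $v$, minus $\pi$. That proper set of states is not closed under any $P^k$, and $x_k(\zeta)\to0<x_0(\zeta)$. Hence $h(x(\zeta))>0$. For every $x\in\mathcal S$, the function $t\mapsto h(x+t\,x(\zeta))$ therefore increases with slope bounded away from zero. We prove:

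> **(★)** If $x=x(\xi)$ has $h(x)=0$ and $x_0>0$, then some finite $L\ge1$ satisfies $x_L=x_0$ and $\xi(I-P^L)n\ge0$.

Scale $\xi$ so that $\pi+\xi$ is interior to $\mathbb X$. Uniformly in $\omega$, we have $A_{m_\beta}(\omega)\to h(x(\omega-\pi))$. So there are $t_\beta\to0$ such that $A_{m_\beta}$ vanishes at $\omega_\beta=\pi+\xi+t_\beta\zeta$.

By Lemma 1(a), some $L_\beta\in T_{m_\beta}(\omega_\beta)$ has $\Delta(\omega_\beta;\tau,L_\beta)\ge0$. Since $\omega_\beta Q^{L_\beta}v_\beta=\omega_\beta v_\beta\to x_0>0$, the $L_\beta$ are eventually bounded. Passing to the limit along a subsequence with constant $L_\beta$ proves (★).

*Step 4: nonnegative sequences.* Let $\mathcal C$ be the cone of nonnegative sequences in $\mathcal S$. Each $P^kv$ is nondecreasing, so $\mathcal C$ contains every $x(e_{i+1}^\top-e_i^\top)$ and spans $\mathcal S$. We claim that the compact convex set
$$D=\Big\{\phi\in\mathcal C:\ \phi_0=0,\ \sum_k\phi_k=1\Big\}$$
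is nonempty.

Otherwise $\phi_0>0$ on $\mathcal C\setminus\{0\}$, and $\phi_1/\phi_0$ attains a minimum $\lambda_-$ and a maximum $\lambda_+$ there. Applying this to shifts gives $\lambda_-\phi_k\le\phi_{k+1}\le\lambda_+\phi_k$ for all $\phi\in\mathcal C$.

For a maximizer $\phi$, the sequence $\lambda_+\phi-S\phi$ lies in $\mathcal C$ and starts with zero, so it vanishes. Thus $(\lambda_+^k)_k\in\mathcal C$, and likewise $(\lambda_-^k)_k\in\mathcal C$. Their difference lies in $\mathcal C$ and starts with zero, so $\lambda_+=\lambda_-$. Then $\mathcal C$ is a ray, contradicting $d\ge3$.

By shifting, $D$ also contains a sequence with $\phi_1>0$.

*Step 5: ties with a one-slot delay.* Let $O$ be the set of row vectors $\eta$ with
$$\eta\mathbf 1=\eta v=0,\qquad\inf_{k\ge1}\sum_{j=1}^kx_j(\eta)>0 .$$
It is relatively open in the subspace $\{\eta\mathbf 1=\eta v=0\}$. By Step 4, it contains some $\eta$ with $x(\eta)\in D$.

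For $\eta\in O$, put $\xi=\sum_{j\ge0}\eta P^j$. Then $x_0(\xi)=x_1(\xi)>\sup_{k\ge2}x_k(\xi)\ge0$. So (★) holds with $L=1$ and gives $\eta n\ge0$. By (14), the functional $\eta\mapsto\eta n$ is nonzero on the subspace. Being nonnegative on the open set $O$, it is strictly positive there.

The set $O$ is unchanged by adding any multiple of a vector $\eta'$ with $\eta'\mathbf 1=0$ and $x(\eta')=0$. Hence $\eta'n=0$ for such vectors. There is therefore a linear functional $\ell$ on $\mathcal S$ with $\xi n=\ell(x(\xi))$, and
$$\ell^*=\max_D\ell>0 .$$

*Step 6: an extremal sequence.* Let $j$ be the least index at which some maximizer of $\ell$ on $D$ has a positive entry. The maximizers form a face of $D$, so some extreme point $\phi$ of $D$ is a maximizer with $\phi_j>0$.

The affine space $\{\psi\in\mathcal S:\psi_0=0,\ \sum_k\psi_k=1\}$ has dimension $d-2\ge1$. An extreme point of $D$ cannot be interior to $D$ in this space. So $\phi$ is the limit of points $\phi^{(s)}$ of the space, each having a negative entry.

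Now $h(-\phi^{(s)})<0$ and $h(-\phi^{(s)})\to h(-\phi)=0$. By Step 3 there are positive $t_s\to0$ such that
$$x^{(s)}=-\phi^{(s)}+t_s\,x(\zeta)$$
has $h(x^{(s)})=0$ and $x^{(s)}_0>0$. By (★) there are $L_s$ with
$$x^{(s)}_{L_s}=x^{(s)}_0,\qquad\ell(x^{(s)})\ge\ell(S^{L_s}x^{(s)}).$$

Since $S^k\to0$ on $\mathcal S$, unbounded $L_s$ would give $-\ell^*\ge0$. So we may take $L_s=L$ constant. In the limit $\phi_L=0$, so $S^L\phi$ is a nonnegative multiple of a point of $D$, and
$$\ell^*\le\ell(S^L\phi)\le\ell^*\sum_{k\ge L}\phi_k .$$
Hence $\phi_0=\dots=\phi_L=0$, and $S^L\phi$ is itself a maximizer in $D$. It has a positive entry at index $j-L<j$. This contradiction proves the first assertion.

*Step 7: sharpness.* Take a positive $3\times3$ matrix with $p_1=p_0$ and $p_2=p_0+\delta(-1,1,0)$, where $\delta>0$. It is monotone and satisfies
$$Py=(\pi y)\mathbf 1+\delta(y_1-y_0)(e_2-\pi_2\mathbf 1),\qquad P^2=\mathbf 1\pi .$$
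Its minimal polynomial is $z^2(z-1)$.

Let $B$ be strictly increasing. Either take $y=B-(\omega B)\mathbf 1$ with $(\tau,L)=(\hat\tau,\hat L)$, or take $y=v_m$ with $\tau$ optimal and $L\in T_m(\omega)$. In both cases $y$ is strictly increasing. In the second case omit the single $m$ with $\pi v_m=0$, which does not affect strict monotonicity of the continuous function $m\mapsto A_m(\omega)$.

If $\pi y>0$, then $L$ and all $\tau_i$ lie in $\{1,2\}$. The vector $w=(I-Q)n^\tau$ satisfies $w_i=1$ when $\tau_i=1$, and $w_i=1-(Qw)_i$ when $\tau_i=2$. These equations define a contraction that preserves $[1-\beta,1]^3$, so $w>0$. Therefore $\Delta=\sum_{k=0}^{L-1}\omega Q^kw>0$.

If $\pi y\le0$, then $\tau_0=\tau_1=\infty$ and $L\in\{1,\infty\}$. So $n^\tau=\mathbf 1+ce_2$ with $c\ge0$. For $L=\infty$ we have $\Delta\ge1$. For $L=1$ we have $\omega Py\ge0$, which forces $\omega_2\ge\pi_2$. Then $\Delta=1-\beta+c(\omega_2-\beta\pi_2)>0$.

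Thus the arm is relaxed indexable for every $\beta$, and it is indexable by Lemma 1(a). ∎
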